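# SHARP LIMITS ON MEASURING MEAN PATTERN MOTION ALONG IRREGULAR PATHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mean pattern motion is the average Grassmann distance between the active subspaces of a stream at a given lag. It was proposed to tell pattern change from stronger forcing, with an estimation guarantee for steady drift only. We determine how well it can be estimated when the path need not be smooth. We assume isotropic forcing with amplitude ratio at most $\kappa$, and white Gaussian noise of known variance.

In rank one and dimension $n\ge3$, we find the minimax risk up to constants depending on $\kappa$, jointly in the record length $T$, the dimension, the noise level and a bound on the steps. For unrestricted rank-one paths at fixed dimension and noise level, the risk is asymptotic to $2\beta_*\kappa\log\log T/\log T$, where $\beta_*$ is Bernstein's constant. A vanishing fraction of strongly forced observations produces the entire factor $\kappa$.

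In rank $k\ge2$ and fixed dimension $n\ge2k$, no estimator is uniformly consistent, even with equal norms and no noise. The motion can be determined within an explicit factor $\gamma_k$ and within no smaller factor, where $\gamma_2=\sqrt2$ and $\gamma_k\to(\pi/2)^{3/2}$.

## 1 INTRODUCTION

A multivariate field may change because a fixed pattern is driven harder, or because the pattern moves. Anonymous (2027) shows that field norms cannot separate these explanations and proposes mean pattern motion as a score that can. Theorem 4 of that paper estimates the score by trailing-window SVD, for steady drift and a growing lag. Recurrent paths are outside the guarantee, and minimax rates and higher-rank path families are left open. We ask how far any estimator can extend the guarantee. Table 1 gives the answer.

Table 1: Worst-case error in mean pattern motion in the model of §2. Here $\kappa$ and the lag are fixed, $n\ge3$, and $c>0$ is a constant. Paths are unrestricted unless stated.

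| Rank | Regime | Minimax error |
|---|---|---|
| 1 | $n,\sigma$ fixed | $\sim2\beta_*\kappa\log\log T/\log T$ |
| 1 | $\sigma$ fixed, $\log\log T\ll\log n\ll\log T$ | $\sim\beta_*\kappa\log n/\log T$ |
| 1 | $\sigma$ fixed, $n\ge T^c$ | $\asymp1$ |
| 1 | $\sigma^2=\rho^2/n$, $\rho\le1$, $n\ge\log T$ | $\asymp\rho\,n^{-1/4}(\log T)^{-3/4}$ |
| 1 | $n,\sigma$ fixed, steps at most $\delta=T^{-c}$ | $\asymp\delta$ |
| $k\ge2$ | $n\ge2k$ and $\sigma\ge0$ fixed | a factor of exactly $\gamma_k$ |

**Related work.** Tracking theory bounds the error in a slowly varying subspace (Bienstock et al., 2019; Sasfi et al., 2024). Our closest statistical precedent is Cai & Low (2011), who build on Lepski et al. (1999). For $T$ Gaussian means bounded by $M$, they estimate the average absolute value with optimal root mean square error $\sim\beta_*M\log\log T/\log T$. We use their pairing of polynomial approximation with moment matching. We also use localisation as in Jiao et al. (2018) and moment tensors as in Bandeira et al. (2020).

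The factor $\kappa$ comes from the threshold for incomplete polynomials (Lorentz, 1977; Saff & Varga, 1978; von Golitschek, 1980), of which we prove the quantitative forms we need. That a random line in a random subspace need not determine the law of the subspace is classical in integral geometry (see Grinberg, 1986).

**Research gap.** We know of no minimax lower bound for mean pattern motion. The scalar theory does not give its rate or its constant, because successive distances share an observation, directions are multiplied by unknown amplitudes, and the dimension may grow. In higher rank each subspace is seen through one vector, and the resulting loss in measured motion has not been quantified.

**Our contributions.** **(1)** In rank one we find the minimax rate, with a lower bound on the fully matched cone of Anonymous (2027). For unrestricted paths we find the exact constant in the noise range of Theorem 2 (§3). **(2)** For $n\ge2k\ge4$ we find the exact factor within which motion is identifiable, and characterise the continuous angle scores that can be estimated (§4). **(3)** We give estimators that attain these limits without tracking the subspace (§5).

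## 2 PROBLEM FORMULATION: MEASURING PATTERN MOTION

**Generative model and score.** We observe
$$x_t=\alpha_tu_t+\varepsilon_t\in\mathbb R^n,\qquad t=1,\dots,T. \tag{1}$$
The patterns $S_t\in\mathrm{Gr}(k,n)$ and amplitudes $\alpha_t\in[a,1]$ are deterministic and unknown, and $\kappa=1/a$. The vector $u_t$ is uniform on the unit sphere of $S_t$, so in rank one only its sign is random. The noise is $\varepsilon_t\sim N(0,\sigma^2I_n)$. All $u_t$ and $\varepsilon_t$ are independent, and $k,a,\sigma$ are known. The case $\kappa=1$ is that of equal norms.

For principal angles $\theta_1,\dots,\theta_k$ let $d_{\rm Gr}=(\sum_i\theta_i^2)^{1/2}$. For a lag $1\le\Delta\le T/2$ put
$$v_t=d_{\rm Gr}(S_t,S_{t-\Delta}),\qquad\bar\eta_\Delta=\frac1{T-\Delta}\sum_{t>\Delta}v_t .$$
This is the score of Anonymous (2027), apart from the convention at the start of the record. We call each pair $(t-\Delta,t)$ an *edge*.

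**Definition 1 (Path classes and risk).** For $0<\delta\le\pi/2$, the class $\Pi(\delta)$ contains the paths whose principal angles on every edge are at most $\delta$. Thus $\Pi(\pi/2)$ contains all paths. The minimax risk is
$$R_T(\delta)=\inf_{\hat\eta}\ \sup_{(S_t)\in\Pi(\delta),\,(\alpha_t)}\mathbb E|\hat\eta-\bar\eta_\Delta|,$$
where $\hat\eta$ may be randomised and may use the whole record.

Noise and dimension enter through one scale:
$$L=\log T,\qquad h_p=\sigma\{p(n+p)\}^{1/4},\qquad h=h_L .$$
Let $E_\ell(\varphi)$ be the least uniform error in approximating a $2\pi$-periodic function $\varphi$ by trigonometric polynomials of degree at most $\ell$. Bernstein (1914) proved that $\ell E_\ell(|\cos|)$ tends to a constant $\beta_*$, which is about $0.2802$.

## 3 MINIMAX LIMITS IN RANK ONE

**Theorem 1 (Minimax rate).** *Let $k=1$, $n\ge3$, $\sigma>0$, $0<\delta\le\pi/2$, $\Delta\le T/2$ and $T\ge T_0(\kappa)$. With constants depending only on $\kappa$,*
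$$R_T(\delta)\asymp\delta\,\min\Big\{1,\ \frac{\log(1+h/\delta)}{\log T}\Big\}. \tag{2}$$
*The lower bound holds on streams with $\alpha_t\equiv1$ whose patterns all make the same angle with a fixed axis (Apps. A.1–A.2).*

At fixed $n$ and $\sigma$, the error can be made $o(\delta)$ exactly when $\delta=T^{-o(1)}$. A polynomially small speed limit therefore does not, by itself, give a relative-error guarantee at fixed lag.

**Theorem 2 (Exact constant).** *Let $k=1$ and fix $\kappa\ge1$. Let $n\ge2$, $\sigma$ and $\Delta$ vary with $T$ so that $\Delta=o(T)$, $\sigma^2\log T\to\infty$ and $\log h=o(\log T)$. Then*
$$R_T(\pi/2)\sim\beta_*\,\kappa\,\frac{\log\{\sigma^4(n+\log T)\log T\}}{\log T}\qquad\text{(Apps. A.3–A.4).} \tag{3}$$

The score does not depend on the amplitudes, yet its risk is proportional to their ratio. The next lemma shows why: rare strong observations can cancel the high moments that would reveal the motion of the weak ones.

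**Lemma 1 (Rare forcing masks motion).** *Fix $B\ge2$ and $\epsilon>0$, and let $\Omega=\{(s_1,\dots,s_B)\in(\mathbb R^2)^B:a\le\|s_t\|\le1\}$. For large $N$ there are probability measures $\mu_0,\mu_1$ on $\Omega$ such that:*

*(i) their moments agree up to total degree $N$;*

*(ii) the sequence of norms has the same law under both, and equals $(a,\dots,a)$ with probability $1-O(e^{-cN})$;*

*(iii) for each $t<B$, the mean angle between the lines spanned by $s_t$ and $s_{t+1}$ is larger under $\mu_1$ by $(1+o(1))\,4\beta_*\kappa/\{(1+\epsilon)N\}$.*

## 4 IDENTIFIABILITY IN HIGHER RANK

Let $\omega$ be uniform on $\mathbb S^{k-1}$. If $S,S'$ have principal angles $\theta$, the angle between $S'$ and a uniform unit vector of $S$ has the law of
$$\Psi_\theta=\arcsin\Big(\sum_i\omega_i^2\sin^2\theta_i\Big)^{1/2}.$$

**Definition 2 (Average angle).** Put
$$d_{\rm av}(S,S')=\sqrt k\,\mathbb E\Psi_\theta,\qquad\gamma_k(\delta)=\frac{\delta}{\sqrt k\,\mathbb E\arcsin(|\omega_1|\sin\delta)},\qquad\gamma_k=\gamma_k(\pi/2).$$

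**Construction 1 (Isoclinic imitation).** Let $n\ge2k$ and $\alpha_t\equiv1$. Fix $R\in\mathrm{Gr}(k,n)$ and an angle vector $\theta$. Set $S_t=R$ when $\lceil t/\Delta\rceil$ is odd. At each other time draw an independent excursion, oriented by a Haar element of $O(R)\times O(R^\perp)$. On the first branch its principal angles with $R$ are $\theta$. On the second branch all $k$ angles equal one fresh copy of $\Psi_\theta$.

The second branch is the isoclinic lift of Anonymous (2027, Prop. 2) with a random angle.

**Lemma 2 (Sharp comparison).** *If all principal angles are at most $\delta$, then $d_{\rm av}\le d_{\rm Gr}\le\gamma_k(\delta)\,d_{\rm av}$.*

**Theorem 3 (Exact identification factor).** *Fix $k\ge2$, $n\ge2k$, $\kappa\ge1$, $\sigma\ge0$ and $0<\delta\le\pi/2$. Let $\Delta\le T/2$.*

*(i) The branches of Construction 1 give identical laws of $(x_1,\dots,x_T)$. For $\theta=(\delta,0,\dots,0)$ both lie in $\Pi(\delta)$. On the first, $\bar\eta_\Delta=\delta$. On the second, $\bar\eta_\Delta\to\delta/\gamma_k(\delta)$ in probability.*

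*(ii) There is an estimator, not depending on $\delta$, such that uniformly on $\Pi(\delta)$*
$$\hat\eta-o_P(1)\ \le\ \bar\eta_\Delta\ \le\ \gamma_k(\delta)\,\hat\eta+o_P(1).$$
*No estimator has this property with a smaller factor (App. A.5).*

One has $\gamma_2=\sqrt2$, $\gamma_3=\pi/\{\sqrt3(\pi-2)\}$ and $\gamma_k\to(\pi/2)^{3/2}$. Small steps do not remove the ambiguity, since $\gamma_k(\delta)\ge1/(\sqrt k\,\mathbb E|\omega_1|)>1$ for every $\delta$.

**Corollary 1 (Estimable scores).** *In the setting of Theorem 3, let $\Phi$ be a continuous symmetric function of the principal angles. Its average over edges can be estimated consistently, uniformly over all paths, if and only if*
$$\Phi(\theta)=\mathbb E\,\Phi(\Psi_\theta,\dots,\Psi_\theta)\quad\text{for all }\theta.$$

The squared chordal distance $\sum_i\sin^2\theta_i$ satisfies this identity. The geodesic, chordal and largest-angle distances violate it at $(\delta,0,\dots,0)$.

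## 5 PATTERN MOTION ESTIMATION

**Unbiased edge scores.** On one edge, write $\mathbf s=(s,s')$ for the two signals, $\mathbf x$ for the observations, and $G$ for the $2\times2$ Gram matrix of $s,s'$. For a polynomial $F$ on $\mathbb R^{2n}$ define
$$\hat F(\mathbf x)=\mathbb E_{\mathbf g}F(\mathbf x+\mathrm i\sigma\mathbf g),\qquad\mathbf g\sim N(0,I_{2n}).$$
Given $\mathbf s$, this is unbiased for $F(\mathbf s)$. To remove the amplitudes we need a polynomial that is nearly one on $[a^2,1]$ and vanishes to high order at zero.

**Lemma 3 (Amplitude equaliser).** *Fix $0<\epsilon<1$. For large $m$ and $j\le(1-\epsilon)am$ there is a real polynomial $q$ of degree at most $m$, divisible by $y^j$, with $|q(y)-1|\le e^{-cm}$ on $[a^2,1]$. Its coefficients have absolute sum at most $C^m$.*

Let $N_0=L/(2\log h)$, $m=\lfloor(1-\epsilon)N_0/4\rfloor$ and $j=\lfloor(1-\epsilon)am\rfloor$. Extend a continuous function $\varphi$ on $[0,\pi/2]$ to be even and $\pi$-periodic. Its best approximant of degree $2j$ has the form $\sum_{i\le j}p_i\cos^{2i}\theta$. Set
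$$F=q(G_{11})\,q(G_{22})\sum_{i=0}^j\frac{p_i}{\mathbb E\omega_1^{2i}}\Big(\frac{G_{12}^2}{G_{11}G_{22}}\Big)^i. \tag{4}$$
By Lemma 3 this is a polynomial of degree at most $2m$ in the entries of $G$.

**Proposition 1 (Global estimator).** *Fix $k,\kappa,\epsilon,\varphi$, and suppose $h\to\infty$ and $\log h=o(L)$. The edge average of $\hat F$ estimates the edge average of $\mathbb E\varphi(\Psi_\theta)$ with mean absolute error at most $E_{2j}(\varphi)+o(1/j)$, uniformly over paths and amplitudes (App. A.4).*

For small noise or small steps, we first confine each edge to a box and approximate only there.

**Proposition 2 (Localised estimator).** *Under the assumptions of Theorem 1, the estimator of App. A.2 attains (2).*

## 6 DISCUSSION AND CONCLUSION

On irregular paths at fixed dimension and noise level, a longer record improves the measurement of rank-one motion only logarithmically. In higher rank, with $n\ge2k$, it cannot remove the factor $\gamma_k$. Corollary 1 points to scores that avoid this second obstruction, such as $d_{\rm av}$ and the squared chordal distance.

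**Limitations and outlook.** Our bounds are worst-case and concern the amount of motion. They do not say that detecting motion is equally hard, and they do not apply to classes restricted to smooth drift or exact periodicity. The estimators need white Gaussian noise of known variance, and we report no experiments. We have not determined the exact constant for $\delta<\pi/2$ or for bounded $\sigma^2\log T$, nor the identification factor for $k<n<2k$.

## A DETAILED PROOFS

Positive constants $c,C$ may depend on $\kappa$, and in Apps. A.3–A.5 on the other fixed parameters. For random variables, $\|\cdot\|_p$ is the $L^p$ norm. We use three standard facts (DeVore & Lorentz, 1993).

- *Jackson.* $E_\ell(\varphi)\le C\|\varphi''\|_\infty/\ell^2$. A $K$-Lipschitz function on the two-torus can be approximated within $CK/(m+1)$ with degree $m$ in each variable, preserving evenness in each.
- *Duality.* For continuous $\varphi$ there are probability measures $\nu_0,\nu_1$ on the circle that agree on trigonometric polynomials of degree at most $\ell$ and satisfy $\int\varphi\,d(\nu_1-\nu_0)=2E_\ell(\varphi)$.
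- *Coefficients.* A polynomial of degree at most $m$ in each variable, bounded by one on a fixed nondegenerate interval or square, has absolute coefficient sum at most $C^m$.

**Proof map.** Apps. A.1–A.2 prove Theorem 1. Apps. A.3–A.4 prove Theorem 2. App. A.5 treats higher rank.

### Shared lemmas

**Lemma 4 (The angle function).** *For $f(\theta)=\arccos|\cos\theta|$ we have $\ell E_\ell(f)\to\beta_*$.*

*Proof.* Let $g(\theta)=\frac12|\sin2\theta|$. Then $E_\ell(g)=\frac12E_{\lfloor\ell/2\rfloor}(|\cos|)\sim\beta_*/\ell$. At each multiple of $\pi/2$, the kinks in $f-g\cos2\theta$ and in $g-f\cos2\theta$ cancel up to a cubic term. Both functions are therefore $C^2$. Jackson's theorem gives $E_{\ell+2}(f)\le E_\ell(g)+O(\ell^{-2})$, and the same with $f$ and $g$ exchanged. ∎

**Lemma 5 (Matched moments).** *Let $n\ge2$. Let $\mu_0,\mu_1$ be laws on $(\mathbb R^n)^B$ that are invariant under the diagonal action of $O(n)$, are supported on $\max_t\|s_t\|\le r$, and have equal moments up to degree $N$. Let $p_i$ be the density of $\mu_i*N(0,\sigma^2I)$ relative to $N(0,\sigma^2I)$. If $\varrho=4Br^2/h_N^2\le1/2$, then*
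$$\|p_1-p_0\|_2^2\le4\varrho^N,\qquad p_0\ge e^{-Br^2/(2\sigma^2)}.$$

*Proof.* Let $M_m^i$ be the $m$th moment tensor of $\mu_i$. Expanding $\langle p_i,p_{i'}\rangle=\iint e^{\langle\mathbf s,\mathbf s'\rangle/\sigma^2}d\mu_i\,d\mu_{i'}$ gives
$$\|p_1-p_0\|_2^2=\sum_{m>N}\frac{\|M_m^1-M_m^0\|^2}{m!\,\sigma^{2m}}.$$
Odd tensors vanish. For even $m$, a coordinate of a uniform unit vector in $\mathbb R^n$ has $m$th moment
$$\prod_{0\le l<m/2}\frac{2l+1}{n+2l}\le\Big(\frac{2m}{n+m}\Big)^{m/2}.$$
For independent $\mathbf s,\mathbf s'\sim\mu_i$, invariance and Minkowski's inequality then give
$$\|M_m^i\|^2=\mathbb E\Big(\sum_t\langle s_t,s_t'\rangle\Big)^m\le(Br^2)^m\Big(\frac{2m}{n+m}\Big)^{m/2}.$$
Since $m!\ge(m/e)^m$, the $m$th term of the series is at most $4\varrho^m$. Summing proves the first claim. The second follows from Jensen's inequality and $\mathbb E\mathbf s=0$. ∎

**Block priors.** Both rank-one lower bounds split the record into blocks $\{t,t+\Delta,\dots,t+(B-1)\Delta\}$ and singletons, and draw signals independently across them. Suppose the prior means of $\bar\eta_\Delta$ differ by at least $2D$, all $v_t\le v_{\max}$, and the two data laws are within total variation $\tau$. Then
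$$R_T\ge D(1-\tau)-2(B+1)v_{\max}/\sqrt T. \tag{5}$$
Indeed, the mean distance of $\hat\eta$ from the prior mean, averaged over the two priors, is at least $D(1-\tau)$. Each block meets at most $B+1$ edges, so the Efron–Stein inequality bounds the prior standard deviation by the last term.

We may ignore the random signs in (1) when bounding $\tau$. They can be applied to the data afterwards, which cannot increase total variation.

**Complex shifts.** Let $\mathbf z=\mathbf g+\mathrm i\mathbf g'$ with independent standard Gaussian parts, and write $\tilde F=F(\mathbf s+\sigma\mathbf z)$. Inner products are extended bilinearly. Circular symmetry and Jensen's inequality give, conditionally on $\mathbf s$,
$$\mathbb E\hat F=\mathbb E\tilde F=F(\mathbf s),\qquad\|\hat F\|_p\le\|\tilde F\|_p. \tag{6}$$

**Lemma 6 (Gram perturbations).** *Let $a\le\|s\|,\|s'\|\le1$ and $p\ge2$. Each entry of $\tilde G-G$ has $L^p$ norm at most $C(h_p+h_p^2)$. For $W=\det G$ and for $W=G_{12}^2$,*
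$$\|\tilde W-W\|_p\le Ch_p(\sqrt W+h_p)(1+h_p)^2.$$

*Proof.* An entry of $\tilde G-G$ has a linear and a quadratic part. The linear part has norm at most $C\sigma\sqrt p\le Ch_p$. The quadratic part is $\sigma^2$ times a sum of $n$ independent subexponential variables, which are centred because $\mathbb Ez_i^2=0$. By Bernstein's inequality its norm is at most $C\sigma^2(\sqrt{np}+p)\le Ch_p^2$. The claim for $G_{12}^2$ follows by squaring.

For the determinant, mix the two columns by a $2\times2$ orthogonal matrix. This preserves the determinant and the noise law, so we may assume $G=\mathrm{diag}(\lambda_1,\lambda_2)$ with $a^2\le\lambda_1\le2$ and $\lambda_2\le W/a^2$. Then $\|\tilde G_{22}-\lambda_2\|_{2p}\le Ch_p(\sqrt{\lambda_2}+h_p)$. Apply Hölder's inequality to
$$\tilde W-W=\tilde G_{11}(\tilde G_{22}-\lambda_2)+\lambda_2(\tilde G_{11}-\lambda_1)-\tilde G_{12}^2.\qquad∎$$

### A.1 Lower bound on the matched cone (Theorem 1)

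Put $\delta_0=\min(h,\delta)$ and $\Lambda=\log(e+h/\delta)$. The right side of (2) is of order $\delta_0\min(1,\Lambda/L)$.

*Restatement.* $R_T(\delta)\ge c\,\delta_0\min(1,\Lambda/L)$.

*Proof.* Let $\psi=c_0\delta_0$ for a small absolute constant $c_0$, and let $N=\lceil4L/\Lambda\rceil$. Every signal will have the form
$$s_t=\cos\psi\,e_1+\sin\psi\,w_t,\qquad w_t\perp e_1,\quad\|w_t\|=1.$$
If two vectors $w_t$ make an angle $\vartheta$, their patterns are at distance
$$\varphi(\vartheta)=2\arcsin\big(\sin\psi\,|\sin(\vartheta/2)|\big)\le2\psi\le\delta.$$
The function $\varphi-2\sin\psi\,|\sin(\vartheta/2)|$ is $C^2$ with second derivative $O(\psi^3)$. Hence
$$E_N(\varphi)\ge2\sin\psi\,E_{2N}(|\cos|)-C\psi^3/N^2\ge c\psi/N.$$
Take the dual measures $\nu_0,\nu_1$ for $\varphi$ at degree $N$.

The edges form disjoint chains, so we can select at least half of them with no common endpoints. On each selected edge draw $\vartheta\sim\nu_i$, and then a uniformly oriented pair in $e_1^\perp$ at that angle. Draw the remaining $w_t$ uniformly. An unselected edge joins independent uniform directions under both priors. The prior means of $\bar\eta_\Delta$ therefore differ by at least $E_N(\varphi)$.

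The first coordinate of the data is independent of the rest and has the same law under both priors. Given $\vartheta$, a moment of a selected pair of degree at most $N$ is a trigonometric polynomial of degree at most $N$. So these moments agree under the two priors.

Apply Lemma 5 in dimension $n-1$, with $B=2$ and $r=\sin\psi$. In that dimension $h_N^2\ge h^2/(2\Lambda)$. Thus
$$\varrho\le16c_0^2\,\Lambda\min(1,\delta/h)^2\le e^{-\Lambda}$$
for small $c_0$. Each pair contributes total variation at most $\varrho^{N/2}\le T^{-2}$, so $\tau\le1/T$. Now (5) gives $R_T(\delta)\ge c\psi/N-C\psi/\sqrt T$. Since $N\le5L$, the claim follows for large $T$. ∎

### A.2 Localised estimation (Proposition 2)

*Restatement.* $R_T(\delta)\le C\delta_0\min(1,\Lambda/L)$.

*Proof.* Condition on the signs. On an edge with motion $v$, put $X=\sqrt{\det G}$ and $Y=|G_{12}|$. Then $(X,Y)=r(\sin v,\cos v)$ with $a^2\le r\le1$. For two such points,
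$$rr'|\sin(v-v')|=|XY'-X'Y|\le|X-X'|+\delta|Y-Y'|.$$
So $v=g(X,Y)$, where $g$ is $C$-Lipschitz for the metric on the right. Extend $g$ to the plane with the same constant.

*Step 1: boxes.* If $h>\delta$, use the box $[0,\delta]\times[0,1]$ on every edge.

If $h\le\delta$, add and subtract independent $N(0,\sigma^2I)$ noise. This gives two independent copies of the record with noise level $\sqrt2\sigma$. From the first copy form the unbiased estimates of $X^2$ and $Y^2$, and let $\hat X,\hat Y$ be the square roots of their positive parts. We have
$$|\sqrt{y_+}-X|\le\min\{|y-X^2|^{1/2},\ |y-X^2|/X\}.$$
Use the first bound when $X\le h$ and the second otherwise. Lemma 6 and (6) give $\|\hat X-X\|_{4L}\le Ch$, and likewise for $Y$.

Take the box of half-width $C_1h$ around $(\hat X,\hat Y)$ and intersect it with the positive quadrant. For large $C_1$, Markov's inequality shows that all boxes contain their true points with probability at least $1-2T^{-3}$. In Steps 2–3 we condition on a first copy for which this holds, and use the second copy.

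*Step 2: approximation.* Write the box as $[y-b,y+b]\times[y'-b',y'+b']$. In both cases
$$y\ge b\ge c\delta_0,\qquad y'\ge b'\ge c\delta_0,\qquad b+\delta b'\le C\delta_0.$$
Put $Z=(X^2-y^2-b^2)/(2yb)$, and define $Z'$ from $Y$ in the same way. Both are polynomials in the signals, and they map the box onto $[-1,1]^2$.

If $Z=\cos\vartheta$, then $X=|y+be^{\mathrm i\vartheta}|$, which is $b$-Lipschitz in $\vartheta$. So $g$ is $C\delta_0$-Lipschitz in the two angles. Jackson's theorem gives a polynomial $P(Z,Z')$, of degree at most $m$ in each variable, within $C\delta_0/(m+1)$ of $g$ on the box. After subtracting a constant, $P$ is bounded by $C\delta_0$ there and has coefficient sum at most $C^{m+1}\delta_0$. We average the unbiased estimates $\hat P$ over edges.

*Step 3: variance.* Since $X\le2y$ and $1+h\le Ch/\delta_0$, Lemma 6 gives
$$\|\tilde Z\|_{4L}\le1+C\frac hb\Big(1+\frac hb\Big)(1+h)^2\le C(h/\delta_0)^4,$$
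and likewise for $Z'$. For $m\le L$, Hölder's inequality bounds the standard deviation of $\hat P$ by $C\delta_0(Ch/\delta_0)^{8m}$. With $m=\lfloor cL/\Lambda\rfloor$ and $c$ small, this is at most $C\delta_0T^{1/4}$.

Edges with no common endpoint are independent. The average therefore has mean absolute error at most $C\delta_0/(m+1)+C\delta_0T^{-1/4}$, which has the required order.

*Step 4: failure of the boxes.* When $h\le\delta$, let $\tilde\eta$ be the edge average of $g(\hat X,\hat Y)$. Then $\|\tilde\eta-\bar\eta_\Delta\|_2\le Ch$, and $|\tilde\eta-\bar\eta_\Delta|\le C_2h$ when all boxes are correct. Clip the estimate to $\tilde\eta\pm C_2h$. This cannot increase the error when the boxes are correct. By Cauchy–Schwarz, the other event contributes at most $ChT^{-3/2}$. ∎

### A.3 Rare forcing (Lemma 1 and the lower bound in Theorem 2)

*Proof of Lemma 1.* Let $\ell=\lceil(1+\epsilon)aN/2\rceil$, and take the dual measures $\nu_0,\nu_1$ for the function $f$ of Lemma 4 at degree $\ell$. Let $\vartheta_1$ be uniform on the circle, with independent increments $\vartheta_{t+1}-\vartheta_t\sim\nu_i$. Let $\lambda_i$ be the law of $\big(a(\cos\vartheta_t,\sin\vartheta_t)\big)_{t\le B}$. The mean angle at each step differs by $2E_\ell(f)$ between these laws. We show that an exponentially small correction matches their moments up to degree $N$.

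*Step 1: low frequencies agree.* Let $F$ be a polynomial of degree at most $N$ with $|F|\le1$ on $\Omega$. Decompose $F=\sum_{\mathbf j\in\mathbb Z^B}F_{\mathbf j}$ into Fourier components under separate rotations of the $B$ planes. There are at most $(2N+1)^B$ components. Each has degree at most $N$ and is bounded by one on $\Omega$. With $s_t=(y_t,y_t')$ and $e_t=\operatorname{sgn}j_t$, where $\operatorname{sgn}0=1$, it has the form
$$F_{\mathbf j}=Q_{\mathbf j}\big(\|s_1\|^2,\dots,\|s_B\|^2\big)\prod_t(y_t+\mathrm ie_ty_t')^{|j_t|}.$$

Let $A_{\mathbf j}=a^{|\mathbf j|_1}Q_{\mathbf j}(a^2,\dots,a^2)$. The integral of $F_{\mathbf j}$ under $\lambda_i$ vanishes unless $\sum_tj_t=0$. In that case it equals
$$A_{\mathbf j}\prod_{t=2}^B\int e^{\mathrm i(j_t+\dots+j_B)\vartheta}\,d\nu_i(\vartheta),$$
and each tail sum is at most $|\mathbf j|_1/2$ in absolute value. The two integrals thus agree when $|\mathbf j|_1\le2\ell$.

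*Step 2: high frequencies are small at amplitude $a$.* We restrict to an inscribed ellipse, a device of Sarantopoulos (1991). For $\zeta>0$ put $b=(a^2+\sinh^2\zeta)^{1/2}/\cosh\zeta$, which lies in $[a,1]$. The curve $s_t=(b\cos\phi,\,-e_t\sin\phi)$ lies in $\Omega$ for real $\phi$. Along it, $F_{\mathbf j}$ is a trigonometric polynomial of degree at most $N$ bounded by one. By the maximum principle, its value at $\phi=\mathrm i\zeta$ is at most $e^{N\zeta}$ in modulus. At that point
$$y_t^2+y_t'^2=a^2,\qquad y_t+\mathrm ie_ty_t'=a\exp\{\operatorname{arsinh}(\kappa\sinh\zeta)\}.$$
Hence
$$|A_{\mathbf j}|\le\exp\{N\zeta-|\mathbf j|_1\operatorname{arsinh}(\kappa\sinh\zeta)\}.$$
Since $\operatorname{arsinh}(\kappa\sinh\zeta)=\kappa\zeta+O(\zeta^3)$, a small fixed $\zeta$ gives $|A_{\mathbf j}|\le e^{-cN}$ whenever $|\mathbf j|_1>2\ell\ge(1+\epsilon)aN$.

*Step 3: correction.* By Steps 1–2, the functional $F\mapsto\int F\,d(\lambda_1-\lambda_0)$ has norm $O(e^{-cN})$ on polynomials of degree at most $N$, for the supremum norm on $\Omega$. By Hahn–Banach it is represented there by a signed measure $\xi=\xi^+-\xi^-$ on $\Omega$ of total variation $O(e^{-cN})$.

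Let $\mathcal U$ replace all angles by independent uniform ones while keeping the norms. Define
$$\mu_0\propto\lambda_0+\xi^++\mathcal U\xi^-,\qquad\mu_1\propto\lambda_1+\xi^-+\mathcal U\xi^+.$$
The right sides have the same mass and the same marginal on the norms, which gives (ii). Their difference is $(\lambda_1-\lambda_0-\xi)+\mathcal U\xi$. The first term annihilates every $F$ of degree at most $N$. So does the second, because
$$\int F\,d\,\mathcal U\xi=\int F_{\mathbf 0}\,d\xi=\int F_{\mathbf 0}\,d(\lambda_1-\lambda_0)=0.$$
This gives (i). The gap in (iii) is $2E_\ell(f)+O(e^{-cN})$, and Lemma 4 evaluates it. ∎

*Proof of the lower bound in Theorem 2.* The right side of (3) is $2\beta_*\kappa/N_0$. The assumptions give $h\to\infty$, $N_0\to\infty$ and $N_0=o(L)$. Let $N=\lceil(1+\epsilon)N_0\rceil$. Since $h\sqrt{N/L}\le h_N\le h$, we have $\log h_N\sim\log h$.

Split each residue class modulo $\Delta$ into blocks of length $B$. This leaves fewer than $B\Delta=o(T)$ singletons. On each block draw from $\mu_i$, embed the plane in $\mathbb R^n$, and apply an independent Haar element of $O(n)$. Give each singleton amplitude $a$ and a uniform direction.

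An edge outside the blocks joins independent uniform lines under both priors. A fraction $1-1/B+o(1)$ of the edges lies inside blocks. So in (5) we may take
$$D=\big(1-1/B+o(1)\big)\frac{2\beta_*\kappa}{(1+\epsilon)^2N_0}.$$
By Lemma 5, the $\chi^2$ divergence on one block is at most
$$4e^{B/(2\sigma^2)}\big(4B/h_N^2\big)^N=T^{-1-\epsilon+o(1)},$$
where we used $\sigma^2L\to\infty$. There are at most $T$ independent blocks, so $\tau\to0$. Apply (5), and then let $B\to\infty$ and $\epsilon\to0$. ∎

### A.4 Global estimation (Lemma 3, Proposition 1 and the upper bound in Theorem 2)

*Proof of Lemma 3.* If $a=1$, take $q=y^j$. Otherwise let $b=(1-a)/(1+a)$ and
$$y(z)=\tfrac14(1+a)^2(1+bz)(1+b/z),\qquad\Theta(z)=z^m\Big(\frac{1+bz}{z+b}\Big)^j.$$
On the unit circle, $y$ ranges over $[a^2,1]$ and $|\Theta|=1$. On the circle of radius $r=e^{-\zeta}\in(b,1)$,
$$|\Theta|\le r^m\Big(\frac{1-br}{r-b}\Big)^j=\exp\{-m\zeta+j\kappa\zeta+O(j\zeta^2)\}\le e^{-cm}$$
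for a small fixed $\zeta$. By Cauchy's formula, the Fourier coefficients of $\Theta$ and $\Theta^2$ at frequency $-l<0$ are at most $e^{-cm}r^l$ in modulus.

Let $H^2$ be the Hardy space of the circle, and put $\mathcal H=z\Theta H^2$. For $g_1,g_2\in\mathcal H$, the integrals $\int g_1$ and $\int g_1g_2$ involve only negative frequencies of $\Theta$ and $\Theta^2$. Therefore
$$|\langle g_1,1\rangle|\le Ce^{-cm}\|g_1\|_2,\qquad|\langle g_1,\bar g_2\rangle|\le Ce^{-cm}\|g_1\|_2\|g_2\|_2.$$
For large $m$ it follows that $\|g_1+\bar g_2\|_2^2\ge\frac12(\|g_1\|_2^2+\|g_2\|_2^2)$. So $\mathcal H+\bar{\mathcal H}$ is closed, and the orthogonal projection of $1$ onto it has norm at most $Ce^{-cm}$. Let $q$ be $1$ minus this projection.

Conjugation and the substitution $z\mapsto1/z$ both exchange $\mathcal H$ and $\bar{\mathcal H}$. Hence $q$ is real and even. Since $q\perp\bar{\mathcal H}$, we have $\Theta q\in H^2$, that is,
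$$z^mq\in\Big(\frac{z+b}{1+bz}\Big)^jH^2.$$
Thus $q$ has no frequency below $-m$, and by evenness none above $m$. It is a polynomial of degree at most $m$ in $y$. It vanishes to order $j$ at $z=-b$, where $y$ has a simple zero, so $y^j$ divides it.

Finally, $\|q-1\|_\infty\le\sqrt{2m+1}\,\|q-1\|_2$. The coefficient bound follows from boundedness on $[a^2,1]$. ∎

*Proof of Proposition 1.* On an edge with principal angles $\theta$, conditioning on one of the two unit vectors gives
$$\mathbb E\langle u,u'\rangle^{2i}=\mathbb E\omega_1^{2i}\cdot\mathbb E\cos^{2i}\Psi_\theta .$$
By (4) and (6),
$$\mathbb E\hat F=q(\alpha^2)\,q(\alpha'^2)\,\mathbb E\sum_ip_i\cos^{2i}\Psi_\theta .$$
The bias is therefore at most $E_{2j}(\varphi)+Ce^{-cm}$.

Since $\mathbb E\omega_1^{2i}\ge k^{-i}$, the polynomial $F$ has coefficient sum at most $C^m$ in the entries of $G$. Its degree is at most $2m$, and $4m\le L$. Lemma 6 and Hölder's inequality give
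$$\|\hat F\|_2\le C^m(1+h)^{4m}\le T^{(1-\epsilon)/2+o(1)}.$$
Edges with no common endpoint are independent, so the average has standard deviation at most $T^{-\epsilon/2+o(1)}=o(1/j)$. ∎

*Proof of the upper bound in Theorem 2.* In rank one $\Psi_\theta=\theta$. Take $\varphi=f$. By Proposition 1 and Lemma 4, the error is at most
$$(1+o(1))\frac{\beta_*}{2j}\sim\frac{2\beta_*\kappa}{(1-\epsilon)^2N_0}.$$
Let $\epsilon\to0$. ∎

### A.5 Higher rank (Lemma 2, Theorem 3 and Corollary 1)

*Proof of Lemma 2.* Put $y_i=\theta_i^2$, $w_i=\omega_i^2$ and $\phi(y)=\sin^2\sqrt y$. Then $\Psi_\theta^2$ is the quasi-arithmetic mean
$$M(y)=\phi^{-1}\Big(\sum_iw_i\phi(y_i)\Big).$$
With $c_l=(l\pi/2)^2$, Euler's product gives
$$\phi'(y)=\frac{\sin2\sqrt y}{2\sqrt y}=\prod_{l\ge1}\Big(1-\frac y{c_l}\Big).$$
So $\phi'>0$ and $\phi''<0$ on $[0,\pi^2/4)$. Jensen's inequality gives $M\le\sum_iw_iy_i$. Hence $d_{\rm av}^2\le k\,\mathbb EM\le d_{\rm Gr}^2$.

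*Concavity of $M$.* We follow the criterion for convexity of means in Hardy et al. (1934, Ch. III). The function
$$H(y)=-\frac{\phi'(y)}{\phi''(y)}=\Big(\sum_l\frac1{c_l-y}\Big)^{-1}=\inf_{\sum_l\lambda_l=1}\ \sum_l\lambda_l^2(c_l-y)$$
is an infimum of affine functions, taken over finitely supported $\lambda$. So it is concave. Let $J=\phi'H=\phi'^2/|\phi''|$. Then $(J\circ\phi^{-1})'=H'\circ\phi^{-1}-1$ is nonincreasing. By Jensen's inequality, $\sum_iw_iJ(y_i)\le J(M)$.

Differentiating $\phi(M)=\sum_iw_i\phi(y_i)$ twice in a direction $z$ gives
$$\phi'(M)M''=\frac{\big(\sum_iw_i\phi'(y_i)z_i\big)^2}{J(M)}-\sum_iw_i|\phi''(y_i)|z_i^2 .$$
By Cauchy–Schwarz, the numerator is at most $\sum_iw_iJ(y_i)$ times the last sum. So $M''\le0$, and by continuity $M$ is concave on $[0,\pi^2/4]^k$. The reverse Minkowski inequality for the exponent $1/2$ now shows that $d_{\rm av}^2=k(\mathbb E\sqrt M)^2$ is concave in $y$.

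*Vertices.* Since $d_{\rm Gr}^2$ is linear in $y$, it suffices to prove $d_{\rm Gr}^2\le\gamma_k(\delta)^2d_{\rm av}^2$ at the vertices of $[0,\delta^2]^k$. Suppose the first $l\ge1$ angles equal $\delta$ and the rest vanish. Write $(\omega_1,\dots,\omega_l)=r\omega'$, with $\omega'$ uniform on $\mathbb S^{l-1}$ and independent of $r$. Convexity of $\arcsin$ on $[0,1]$ gives
$$\mathbb E\arcsin(|\omega_1|\sin\delta)\le\mathbb E|\omega_1'|\cdot\mathbb E\arcsin(r\sin\delta)\le l^{-1/2}\,\mathbb E\Psi_\theta .$$
This is the required inequality, because $d_{\rm Gr}=\delta\sqrt l$. ∎

*Proof of Theorem 3.* (i) At an excursion time, the law of $u_t$ is invariant under $O(R)\times O(R^\perp)$. It is therefore determined by the law of the angle between $u_t$ and $R$. That angle has the law of $\Psi_\theta$ on both branches. At the other times $u_t$ is uniform in $R$. Independence over time gives equal laws for the signals, and hence for the data.

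Every edge joins $R$ to an excursion, and each excursion lies on at most two edges. For $\theta=(\delta,0,\dots,0)$, the first branch has $v_t=\delta$. On the second, $v_t$ is $\sqrt k$ times a copy of $\Psi_\theta\le\delta$. Chebyshev's inequality gives the stated limit.

(ii) If $\sigma=0$, first add independent Gaussian noise. Apply Proposition 1 with $\varphi=\sqrt k\,f$. This estimates the edge average of $d_{\rm av}$ consistently, uniformly over paths. Lemma 2 gives both inequalities.

Conversely, suppose an estimator satisfies them with a factor $\gamma$. On the second branch of (i), $\hat\eta\le\delta/\gamma_k(\delta)+o_P(1)$. On the first, $\delta\le\gamma\hat\eta+o_P(1)$. The estimator has the same law on both, so $\gamma\ge\gamma_k(\delta)$. ∎

*Proof of Corollary 1.* On the two branches of Construction 1, the edge averages of $\Phi$ tend to $\Phi(\theta)$ and $\mathbb E\Phi(\Psi_\theta,\dots,\Psi_\theta)$. The data laws coincide, so uniform consistency forces these limits to be equal. Conversely, if they are equal for all $\theta$, apply Proposition 1 to $\varphi(\psi)=\Phi(\psi,\dots,\psi)$, adding noise if $\sigma=0$. Weierstrass's theorem gives $E_{2j}(\varphi)\to0$. ∎
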